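\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\br}{\bm{r}}
\newcommand{\tA}{\bm{\mathcal{A}}}
\newcommand{\tE}{\bm{\mathcal{E}}}
\newcommand{\tG}{\bm{\mathcal{G}}}
\newcommand{\tS}{\bm{\mathcal{S}}}
\newcommand{\tW}{\bm{\mathcal{W}}}
\newcommand{\tX}{\bm{\mathcal{X}}}
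\newcommand{\tY}{\bm{\mathcal{Y}}}
\newcommand{\tZ}{\bm{\mathcal{Z}}}
\newcommand{\tXi}{\bm{\Xi}}
\newcommand{\Xs}{\bm{\mathcal{X}}_{\star}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\Poff}{\mathcal{P}_{\mathsf{off}}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\title{Scaling without Alignment: A Short Convergence Proof\\ for Nonconvex Low-Rank Tensor Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
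A tensor of low Tucker rank can be recovered from about $n^{3/2}$ random entries or Gaussian measurements, where $n$ is its side length. Tong, Ma, Prater-Bennette, Tripp and Chi proved that scaled gradient descent (ScaledGD) does so at a linear rate that does not depend on the condition number. Their proof follows a weighted distance between optimally aligned factors. We give a much shorter proof that follows only the Frobenius error of the tensor. It rests on two observations. First, up to second-order terms, a step of ScaledGD acts on the error through the identity plus three orthogonal projections, an operator with spectrum in $[1,4]$. Second, the row trimming used for completion does not increase the Frobenius error near the ground truth. We recover the completion and regression theorems for the same algorithms, step sizes and rate, with a slightly smaller sample size for completion. The only probabilistic tool quoted in the completion proof is the matrix Bernstein inequality.
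\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Low-rank tensors are usually fitted by running a first-order method on their factors. The factors are cheap to store and update, but the tensor does not determine them. Convergence proofs spend much of their length on this ambiguity. This paper shows that for one such method the ambiguity can be ignored.

\subsection{Low-rank tensor estimation}

The unknown is a tensor $\Xs\in\RR^{n_1\times n_2\times n_3}$ of multilinear rank $\br=(r_1,r_2,r_3)$. It is estimated in the Tucker format
\[
\tX=(\bU_1,\bU_2,\bU_3)\cdot\tS,\qquad \bU_k\in\RR^{n_k\times r_k},\quad \tS\in\RR^{r_1\times r_2\times r_3},
\]
by minimizing a least-squares loss over the factors $\bF=(\bU_1,\bU_2,\bU_3,\tS)$. We consider two kinds of data.
\begin{itemize}
\item \emph{Tensor completion.} The entries of $\Xs$ are revealed on a random set $\Omega$.
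\item \emph{Tensor regression.} One is given the inner products of $\Xs$ with $m$ Gaussian tensors.
\end{itemize}

\subsection{Must the factors be aligned?}

Let $\tG$ be the gradient of the loss with respect to the tensor $\tX$, and let $\cM_k$ denote mode-$k$ matricization. Put $\breve\bU_1=(\bU_3\otimes\bU_2)\cM_1(\tS)^\top$, and define $\breve\bU_2,\breve\bU_3$ in the same way, so that $\cM_k(\tX)=\bU_k\breve\bU_k^\top$. The ScaledGD step of Tong, Ma, Prater-Bennette, Tripp and Chi \cite{TMPTC} is
\begin{equation}\label{eq:step}
\bU_k^+=\bU_k-\eta\,\cM_k(\tG)\breve\bU_k(\breve\bU_k^\top\breve\bU_k)^{-1}\quad(k=1,2,3),
\qquad
\tS^+=\tS-\eta\,(\bU_1^\dagger,\bU_2^\dagger,\bU_3^\dagger)\cdot\tG,
\end{equation}
where $\bU_k^\dagger=(\bU_k^\top\bU_k)^{-1}\bU_k^\top$. They prove that, after a spectral initialization, the error decays like $(1-0.6\eta)^t$ for every step size $0<\eta\le 2/5$, however ill-conditioned $\Xs$ is.

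Their potential function is a weighted distance between $\bF$ and the true factors, minimized over three invertible changes of basis. One must show that the minimum is attained, derive its optimality conditions, compare it with the tensor error, and expand each updated factor around the truth. In return, this distance is well suited to the trimming step of the completion algorithm, because it separates over the rows of the factors. The main theorems, however, speak only of $\|\tX_t-\Xs\|_\fro$. This suggests a question.
\begin{quote}
\emph{Does the Frobenius error itself contract at every iteration, trimming included?}
\end{quote}
It does, and proving this directly removes most of the work.

\subsection{A new analysis: staying in the tensor space}

The proof has three parts. Table~\ref{tab:compare} compares them with the original argument.
\begin{itemize}
\item \emph{The gradient step.} The updated tensor has a closed form in $\tX$ and $\tG$, whose linear part is a sum of four orthogonal projections. One operator identity then gives the contraction. It also explains the threshold $2/5$, which solves $4\eta-1=1-\eta$.
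\item \emph{The trimming step.} The three modes are trimmed simultaneously, so an entry can be shrunk three times and may overshoot. A scalar inequality shows that the Frobenius error nevertheless does not increase. This is the step that lets us discard the factor distance altogether.
\item \emph{The sampling error.} For completion, it is a sum of three terms, all controlled by one parameter. The same estimate also handles the initial core. For regression, one polarization suffices.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{l||p{5.3cm}|p{5.3cm}}
\hline
Ingredient & Proof in \cite{TMPTC} & This paper\\
\hline\hline
Potential function & aligned factor distance and its perturbation theory (Lemmas 6--10) & $\|\tX-\Xs\|_\fro$\\ \hline
Contraction & factorwise expansions (Claims 1--4) & identities \eqref{eq:closed} and \eqref{eq:sum}\\ \hline
Trimming & non-expansive in the factor distance & non-expansive in Frobenius norm\\ \hline
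Sampling error & separate expansions for the factors and for the core & identity \eqref{eq:three}\\ \hline
Quoted for completion & matrix Bernstein, a sparse tensor norm bound, a Gram matrix bound & matrix Bernstein\\
\hline
\end{tabular}
\caption{The two proofs side by side. Numbering in \cite{TMPTC} refers to the version of June 2022.}\label{tab:compare}
\end{table}

\subsection{Additional related works}

\paragraph{Comparison with \cite{TMPTC}.} The algorithms and the form of the guarantees are due to \cite{TMPTC}. We assume none of its lemmas, but we keep three of its short arguments and prove them again. These are the Hadamard product inequality \eqref{eq:hadamard} (its Lemma~14, which extends a matrix inequality in \cite{CL}), the eigenspace estimate in Lemma~\ref{lem:spectral}, and conditioning on the responses in regression (see also \cite{ZLRY}). To our knowledge, the Frobenius non-expansiveness in Lemma~\ref{lem:trim} and the resulting alignment-free proof are new.

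\paragraph{Analyses of scaled gradient methods.} The aligned distance comes from the matrix case \cite{TMC}, and later work on tensors continues to use it \cite{DTMC,Wu}. For matrices, scaled gradient steps have also been studied through the geometry of the product \cite{DGHG,OUV}. Li and Huang \cite{LH} follow the product in operator norm during a first phase of matrix sensing, and then return to the aligned distance. These works are the closest precedents for our point of view. In the Tucker format, the preconditioner appears in Riemannian form in \cite{KM}.

\paragraph{Riemannian methods.} Splitting the Tucker tangent space into four blocks is classical \cite{KL,KSV}. So is the fact that the normal part of the error is of second order, which we use in \eqref{eq:curv}; see \cite{KL,WCCL}. Guarantees in the tensor space are known for Riemannian gradient descent \cite{WCW} and for its preconditioned and block-weighted variants \cite{ZBZC,ZhouZhang}. Those algorithms retract to the manifold and have different iterates from \eqref{eq:step}.

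\paragraph{Concentration for sampled tensors.} We claim no novelty for the bounds in Lemma~\ref{lem:conc}, and include short proofs to keep the argument complete. Norms of sparse random tensors were bounded in \cite{FW,NDT,YZ}, and sharper bounds than ours are in \cite{LP,ZhouZhu}. We use the familiar route from discrepancy to spectral norm, as in \cite{BN}, together with a bound on fiber counts. Part (b) of the lemma is a special case of the usual tangent space estimate \cite{YZ}. Part (c) follows the truncated Bernstein approach of \cite{CLCPC}.

\subsection{A primer on tensor algebra and notation}

The rows of $\cM_k(\tZ)$ are the mode-$k$ \emph{slices} of $\tZ$, and its columns are the mode-$k$ \emph{fibers}. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row, and $\dagger$ is the pseudoinverse. The map $\Poff$ sets the diagonal to zero. Tensors carry the entrywise inner product and the norm $\|\cdot\|_\fro$. For a linear operator on tensors, $\|\cdot\|$ is the induced norm, and $\cI$ is the identity operator. For a tensor, $\|\tZ\|$ is the maximum of $\langle\tZ,\bx\circ\by\circ\bz\rangle$ over unit vectors, where $\circ$ is the outer product. Entrywise products are written $\odot$.

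\paragraph{Mode products.} A matrix $\bA_k$ that carries a mode index $k$ acts on tensors along that mode:
\[
\cM_k(\bA_k\tZ)\coloneqq\bA_k\,\cM_k(\tZ).
\]
Thus $(\bA_1,\bA_2,\bA_3)\cdot\tZ=\bA_1\bA_2\bA_3\tZ$. Actions along different modes commute, and $\|\bA_k\tZ\|_\fro\le\|\bA_k\|\|\tZ\|_\fro$. An orthogonal projection matrix acts as an orthogonal projection. A norm of $\bA_k$ always means the norm of the matrix.

\paragraph{Additional notation.} Put $n=\max_k n_k$, $r=\max_k r_k$, $N=n_1n_2n_3$ and $L=\log n$. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants. ``With high probability'' means with probability $1-O(n^{-7})$. We may therefore assume $n\ge3$, so that $L\ge1$.

\section{Main Results}

\subsection{Models and assumptions}

Let $\bM_{\star,k}=\cM_k(\Xs)$, which has rank $r_k$. Let $\bP_{\star,k}$ be the orthogonal projection onto its column space.

\begin{definition}[Condition number]
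Set $\smax=\max_k\sigma_1(\bM_{\star,k})$, $\smin=\min_k\sigma_{r_k}(\bM_{\star,k})$ and $\kappa=\smax/\smin$.
\end{definition}

\begin{definition}[Incoherence]
Set $\mu=\max_k (n_k/r_k)\|\bP_{\star,k}\|_{2,\infty}^2$, which is at least $1$. We abbreviate $\nu_k=\sqrt{\mu r/n_k}$ and $\nu=\nu_1\nu_2\nu_3$.
\end{definition}

\subsection{ScaledGD for tensor completion}

Each index belongs to $\Omega$ independently with probability $p$. We observe $\tY=\cP_\Omega(\Xs)$, where $\cP_\Omega$ sets the entries outside $\Omega$ to zero.

\paragraph{The scaled projection.} Fix a radius $B>0$. Given factors $\bF$ with tensor $\tX$, let $\bD_k$ be the diagonal matrix with entries
\begin{equation}\label{eq:trim}
d_k(i)=\min\Big\{1,\ \frac{B}{\sqrt{n_k}\,\|\cM_k(\tX)(i,:)\|_2}\Big\}\in(0,1],
\end{equation}
where $d_k(i)=1$ for a zero slice. The scaled projection is $\cP_B(\bF)=(\bD_1\bU_1,\bD_2\bU_2,\bD_3\bU_3,\tS)$. Its tensor is $\bD_1\bD_2\bD_3\tX$.

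\paragraph{Algorithm description.} The following is Algorithm~1 of \cite{TMPTC}.
\begin{enumerate}
\item Let $\bU_k$ consist of the top $r_k$ orthonormal eigenvectors of $\bGam_k=\Poff\big(p^{-2}\cM_k(\tY)\cM_k(\tY)^\top\big)$. Let $\tS=p^{-1}(\bU_1^\top,\bU_2^\top,\bU_3^\top)\cdot\tY$, and call the tensor of these factors $\tX_{\mathsf{sp}}$. Set $\bF_0=\cP_B(\bU_1,\bU_2,\bU_3,\tS)$.
\item Given $\bF_t$ with tensor $\tX_t$, take the step \eqref{eq:step} with $\tG=p^{-1}(\cP_\Omega(\tX_t)-\tY)$. Apply $\cP_B$ to the result to obtain $\bF_{t+1}$.
\end{enumerate}

\paragraph{Theoretical guarantees.} The main result is the following.

\begin{theorem}[Tensor completion]\label{thm:TC}
There is a universal constant $C$ with the following property. Let $0<\epsilon_0\le1$, $C_B\ge1+\epsilon_0$, $B=C_B\sqrt{\mu r}\,\smax$ and $0<\eta\le2/5$. Assume that $n_k\ge C\epsilon_0^{-1}\mu r_k^{3/2}\kappa^2$ for each $k$, and that
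\begin{equation}\label{eq:sample}
pN\ge C\,C_B^6\Big(\epsilon_0^{-1}\sqrt N\,\mu^{3/2}r^{2}\kappa^3\log^{5/2}n+\epsilon_0^{-2}\,n\mu^3r^4\kappa^6\log^4n\Big).
\end{equation}
Then with high probability all iterates are well defined, and
\begin{equation}\label{eq:rate}
\|\tX_t-\Xs\|_\fro\le\frac{\epsilon_0}{30}\,(1-0.6\eta)^t\,\smin\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

This contains \cite[Theorem~1]{TMPTC}. There $C_B\ge(1+\epsilon_0)^3$ is a constant absorbed into the sample size condition, and the prefactor in \eqref{eq:rate} is $3\epsilon_0$. The sample size required there is slightly larger: it has $r^{5/2}\log^3n$ in the first term and $\log^5n$ in the second.

\subsection{ScaledGD for tensor regression}

Let $\tA_1,\dots,\tA_m$ have independent $\mathcal N(0,1/m)$ entries. Put $\cA(\tZ)=(\langle\tA_i,\tZ\rangle)_{i\le m}$ and $\by=\cA(\Xs)$, so that $\cA^*(\by)=\sum_iy_i\tA_i$. Algorithm~2 of \cite{TMPTC} starts from the top $r_k$ left singular vectors $\bU_k$ of $\cM_k(\cA^*(\by))$ and the core $(\bU_1^\top,\bU_2^\top,\bU_3^\top)\cdot\cA^*(\by)$. It then repeats \eqref{eq:step} with $\tG=\cA^*(\cA(\tX_t)-\by)$, without projection.

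\begin{theorem}[Tensor regression]\label{thm:TR}
There is a universal constant $C$ with the following property. Let $0<\epsilon_0\le1$ and $0<\eta\le2/5$, and assume that
\[
m\ge C\Big(\epsilon_0^{-1}\sqrt N\,r^{3/2}\kappa^2+\epsilon_0^{-2}\big(nr^2\kappa^4\log n+r^4\kappa^2\big)\Big).
\]
Then with high probability all iterates are well defined and satisfy \eqref{eq:rate}.
\end{theorem}

This contains \cite[Theorem~2]{TMPTC}.

\section{Analysis}

This section states the lemmas and deduces the theorems from them. The appendices contain the complete proofs of the lemmas.

\paragraph{Four projections.} Let $\tX=(\bU_1,\bU_2,\bU_3)\cdot\tS$, and write
\[
\tE=\tX-\Xs,\qquad e=\|\tE\|_\fro,\qquad \bM_k=\cM_k(\tX).
\]
Suppose that $e\le\smin/30$. By Weyl's inequality, $\bM_k$ has rank exactly $r_k$, and
\begin{equation}\label{eq:weyl}
\|\bM_k^\dagger\|\le\frac{30}{29\,\smin}.
\end{equation}
Let $\bP_k=\bM_k\bM_k^\dagger$, and define orthogonal projections $\Pi_0,\dots,\Pi_3$ on tensors by
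\[
\Pi_0=\bP_1\bP_2\bP_3,\qquad \cM_k(\Pi_k\tZ)=\cM_k(\tZ)\,\bM_k^\dagger\bM_k\quad(k=1,2,3).
\]
The range of $\Pi_0$ consists of the changes in $\tX$ obtained by varying the core. The range of $\Pi_k$ consists of those obtained by varying $\bU_k$. Indeed, for $k=1,2,3$,
\begin{equation}\label{eq:range}
\Pi_k\tZ=\bA_k\tX\ \text{ with }\ \bA_k=\cM_k(\tZ)\bM_k^\dagger,\qquad\text{and hence}\qquad \bP_l\Pi_k=\Pi_k=\Pi_k\bP_l\quad(l\ne k).
\end{equation}
Here $\bP_l\Pi_k=\Pi_k$ holds because $\bP_l\tX=\tX$, and the last equality is its adjoint.

\subsection{A warm-up case: one step with an accurate gradient}

In tensor factorization the whole of $\Xs$ is known, and $\tG=\tE$. The next lemma covers this case, and also every gradient that is close to $\tE$ after projection.

\begin{lemma}[Contraction]\label{lem:step}
Assume that $e\le\smin/30$, that $0<\eta\le2/5$, and that
\begin{equation}\label{eq:accurate}
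\|\Pi_k(\tG-\tE)\|_\fro\le e/30\qquad\text{for }k=0,1,2,3.
\end{equation}
Then the step \eqref{eq:step} is well defined, and its tensor $\tX^+$ satisfies $\|\tX^+-\Xs\|_\fro\le(1-0.6\eta)\,e$.
\end{lemma}

\paragraph{Intuition of the proof.} To first order, $\tX^+=\tX-\eta(\Pi_0+\dots+\Pi_3)\tG$. On the error $\tE$, the sum of the four projections agrees to first order with $\cH=\cI+\sum_{k=1}^3\bP_k\Pi_k$. Each $\bP_k\Pi_k$ is an orthogonal projection, so the spectrum of $\cH$ lies in $[1,4]$ for every value of $\kappa$. Appendix~\ref{app:step} gives the details.

\subsection{Proof outline for tensor completion (Theorem~\ref{thm:TC})}

We need a good starting point, control of the trimming, and condition \eqref{eq:accurate}.

\begin{lemma}[Initialization]\label{lem:initTC}
Under the assumptions of Theorem~\ref{thm:TC}, with high probability $\|\tX_{\mathsf{sp}}-\Xs\|_\fro\le\epsilon_0\smin/30$.
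\end{lemma}

\begin{lemma}[Scaled projection]\label{lem:trim}
Let $B=C_B\sqrt{\mu r}\,\smax$, and let $\tX$ be any tensor with $\|\tX-\Xs\|_\fro\le(C_B-1)\smax$. Define $\bD_k$ by \eqref{eq:trim}. Then $\tX'=\bD_1\bD_2\bD_3\tX$ satisfies
\[
\|\tX'-\Xs\|_\fro\le\|\tX-\Xs\|_\fro\qquad\text{and}\qquad\|\cM_k(\tX')\|_{2,\infty}\le C_B\nu_k\smax\quad(k=1,2,3).
\]
\end{lemma}

\begin{lemma}[Gradient accuracy]\label{lem:gradTC}
Under the assumptions of Theorem~\ref{thm:TC}, with high probability the following holds simultaneously for all $\tX$ of multilinear rank at most $\br$. If $e\le\smin/30$ and
\begin{equation}\label{eq:slices}
\|\cM_k(\tX)\|_{2,\infty}\le C_B\nu_k\smax\qquad(k=1,2,3),
\end{equation}
then $\tG=p^{-1}\cP_\Omega(\tE)$ satisfies \eqref{eq:accurate}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:TC}]
Work on the events of Lemmas~\ref{lem:initTC} and~\ref{lem:gradTC}. We show by induction that $\tX_t$ satisfies \eqref{eq:rate} and \eqref{eq:slices}. Since $C_B-1\ge\epsilon_0$, Lemma~\ref{lem:trim} applies to every tensor within distance $\epsilon_0\smin/30$ of $\Xs$. Applying it to $\tX_{\mathsf{sp}}$ gives the case $t=0$. Suppose that both bounds hold at time $t$. By Lemmas~\ref{lem:gradTC} and~\ref{lem:step}, the gradient step multiplies the error by at most $1-0.6\eta$. By Lemma~\ref{lem:trim}, the projection then restores \eqref{eq:slices} and does not increase the error.
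\end{proof}

\subsection{Proof outline for tensor regression (Theorem~\ref{thm:TR})}

\begin{definition}[TRIP \cite{RSS}]
Let $\delta_{2\br}$ be the least $\delta$ such that $\big|\|\cA(\tZ)\|_2^2-\|\tZ\|_\fro^2\big|\le\delta\|\tZ\|_\fro^2$ for all $\tZ$ of multilinear rank at most $2\br$.
\end{definition}

\begin{lemma}[Gradient accuracy]\label{lem:gradTR}
Suppose that $\delta_{2\br}\le1/30$. For every $\tX$ of multilinear rank at most $\br$ with $e\le\smin/30$, the gradient $\tG=\cA^*\cA(\tE)$ satisfies \eqref{eq:accurate}.
\end{lemma}

\begin{lemma}[Initialization]\label{lem:initTR}
Under the assumptions of Theorem~\ref{thm:TR}, with high probability $\delta_{2\br}\le1/30$ and $\|\tX_0-\Xs\|_\fro\le\epsilon_0\smin/30$.
\end{lemma}

Theorem~\ref{thm:TR} follows by induction on $t$. Lemma~\ref{lem:initTR} is the base case, and Lemmas~\ref{lem:gradTR} and~\ref{lem:step} give the inductive step.

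\section{Discussions}

The guarantees for ScaledGD can be proved without comparing factors. The observation model enters the local analysis only through \eqref{eq:accurate}, which is therefore the condition to check for other measurements. We leave two questions aside.
\begin{itemize}
\item \emph{Parameter dependence.} We have not tried to optimize the powers of $\kappa$, $r$ and $\log n$. Two of the three powers of $\kappa$ in the first term of \eqref{eq:sample} come from turning the slice bound \eqref{eq:slices} into incoherence of the column spaces.
\item \emph{Removing the projection.} Lemma~\ref{lem:trim} shows that trimming does no harm. Our proof still needs it to maintain \eqref{eq:slices}, although the experiments in \cite{TMPTC} succeed without it.
\end{itemize}

\begin{thebibliography}{WCCL16}
\small
\bibitem[BN04]{BN} B.~Bollob\'as and V.~Nikiforov. Hermitian matrices and graphs: singular values and discrepancy. \emph{Discrete Math.}, 285, 2004.
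\bibitem[CL19]{CL} J.~Chen and X.~Li. Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem[CLC+21]{CLCPC} C.~Cai, G.~Li, Y.~Chi, H.~V. Poor, and Y.~Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. \emph{Ann. Statist.}, 49, 2021.
\bibitem[DGHG22]{DGHG} S.~Dong, B.~Gao, W.~Huang, and K.~A. Gallivan. On the analysis of optimization with fixed-rank matrices: a quotient geometric view. arXiv:2203.06765, 2022.
\bibitem[DTMC22]{DTMC} H.~Dong, T.~Tong, C.~Ma, and Y.~Chi. Fast and provable tensor robust principal component analysis via scaled gradient descent. arXiv:2206.09109, 2022.
\bibitem[FW95]{FW} J.~Friedman and A.~Wigderson. On the second eigenvalue of hypergraphs. \emph{Combinatorica}, 15, 1995.
\bibitem[KL10]{KL} O.~Koch and C.~Lubich. Dynamical tensor approximation. \emph{SIAM J. Matrix Anal. Appl.}, 31, 2010.
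\bibitem[KM16]{KM} H.~Kasai and B.~Mishra. Low-rank tensor completion: a Riemannian manifold preconditioning approach. In \emph{ICML}, 2016.
\bibitem[KSV14]{KSV} D.~Kressner, M.~Steinlechner, and B.~Vandereycken. Low-rank tensor completion by Riemannian optimization. \emph{BIT}, 54, 2014.
\bibitem[LH26]{LH} Z.~Li and M.~Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060, 2026.
\bibitem[LP26]{LP} K.~Lucca and L.~Pesenti. Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308, 2026.
\bibitem[NDT15]{NDT} N.~H. Nguyen, P.~Drineas, and T.~D. Tran. Tensor sparsification via a bound on the spectral norm of random tensors. \emph{Inf. Inference}, 4, 2015.
\bibitem[OUV23]{OUV} G.~Olikier, A.~Uschmajew, and B.~Vandereycken. Gauss--Southwell type descent methods for low-rank matrix optimization. arXiv:2306.00897, 2023.
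\bibitem[RSS17]{RSS} H.~Rauhut, R.~Schneider, and \v{Z}.~Stojanac. Low rank tensor recovery via iterative hard thresholding. \emph{Linear Algebra Appl.}, 523, 2017.
\bibitem[TMC21]{TMC} T.~Tong, C.~Ma, and Y.~Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem[TMP+22]{TMPTC} T.~Tong, C.~Ma, A.~Prater-Bennette, E.~Tripp, and Y.~Chi. Scaling and scalability: provable nonconvex low-rank tensor estimation from incomplete measurements. \emph{J. Mach. Learn. Res.}, 23, 2022. arXiv:2104.14526.
\bibitem[Tro12]{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Ver18]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[WCCL16]{WCCL} K.~Wei, J.-F. Cai, T.~F. Chan, and S.~Leung. Guarantees of Riemannian optimization for low rank matrix recovery. \emph{SIAM J. Matrix Anal. Appl.}, 37, 2016.
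\bibitem[WCW23]{WCW} H.~Wang, J.~Chen, and K.~Wei. Implicit regularization and entrywise convergence of Riemannian optimization for low Tucker-rank tensor completion. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem[Wu25]{Wu} T.~Wu. Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent. arXiv:2501.01696, 2025.
\bibitem[YZ16]{YZ} M.~Yuan and C.-H. Zhang. On tensor completion via nuclear norm minimization. \emph{Found. Comput. Math.}, 16, 2016.
\bibitem[ZBZC25]{ZBZC} Y.~Zhang, F.~Bian, X.~Zhang, and J.-F. Cai. Preconditioned Riemannian gradient descent algorithm for low-multilinear-rank tensor completion. In \emph{ICML}, 2025.
\bibitem[ZLRY20]{ZLRY} A.~R. Zhang, Y.~Luo, G.~Raskutti, and M.~Yuan. ISLET: fast and optimal low-rank tensor regression via importance sketching. \emph{SIAM J. Math. Data Sci.}, 2, 2020.
\bibitem[ZZ26a]{ZhouZhang} Y.~Zhou and F.~Zhang. Guaranteed low-rank tensor recovery from modewise measurements via normalized block-weighted Riemannian gradient descent. arXiv:2609.24679, 2026.
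\bibitem[ZZ26b]{ZhouZhu} Z.~Zhou and Y.~Zhu. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520, 2026.
\end{thebibliography}

\appendix

\section{Preliminaries}

\subsection{Incoherence and projections}

We have $\|\Xs\|_\fro\le\sqrt r\,\smax$ and $\|\bP_{\star,k}\|_{2,\infty}\le\sqrt{\mu r_k/n_k}\le\nu_k$. The identity $\bM_{\star,1}=\bP_{\star,1}\bM_{\star,1}(\bP_{\star,3}\otimes\bP_{\star,2})$ then bounds the slices, fibers and entries of $\Xs$:
\begin{equation}\label{eq:inc}
\|\bM_{\star,1}\|_{2,\infty}\le\sqrt{\frac{\mu r_1}{n_1}}\,\smax\le\nu_1\smax,\qquad
\|\bM_{\star,1}^\top\|_{2,\infty}\le\nu_2\nu_3\smax,\qquad
\max_{i,j,l}|\Xs(i,j,l)|\le\nu\smax .
\end{equation}
The analogous bounds hold in the other modes.

Let $\bP_1,\bP_2,\bP_3$ be any orthogonal projections of ranks $r_1,r_2,r_3$. As operators on tensors, they satisfy the telescoping identity
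\begin{equation}\label{eq:tele}
\cI-\bP_1\bP_2\bP_3=\sum_{k=1}^3\cR_k,\qquad\text{where }\ \cR_k\coloneqq\Big(\prod_{l<k}\bP_l\Big)(\cI-\bP_k).
\end{equation}
Both $\|\bP_k-\bP_{\star,k}\|_\fro^2$ and $2\|(\bI-\bP_k)\bP_{\star,k}\|_\fro^2$ equal $2r_k-2\operatorname{tr}(\bP_k\bP_{\star,k})$. Since $\bP_{\star,k}=\bM_{\star,k}\bM_{\star,k}^\dagger$, we obtain
\begin{equation}\label{eq:angle}
\frac1{\sqrt2}\|\bP_k-\bP_{\star,k}\|_\fro=\|(\bI-\bP_k)\bP_{\star,k}\|_\fro\le\frac{\|(\bI-\bP_k)\bM_{\star,k}\|_\fro}{\smin}.
\end{equation}
When $\bP_k=\bM_k\bM_k^\dagger$, the right side is at most $e/\smin$, because $(\bI-\bP_k)\bM_k=\bm0$.

\subsection{A perturbation bound}

\begin{lemma}\label{lem:spectral}
For $k=1,2,3$, let $\bP_k$ project onto the top $r_k$ eigenvectors of a symmetric matrix $\bGam_k$. Put
\[
\zeta=\smin^{-2}\max_k\sqrt{r_k}\,\|\bGam_k-\bM_{\star,k}\bM_{\star,k}^\top\|.
\]
Then $\|\bP_k-\bP_{\star,k}\|_\fro\le3\zeta$, and every tensor $\tZ$ satisfies
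\[
\|\bP_1\bP_2\bP_3\tZ-\Xs\|_\fro\le\|\bP_1\bP_2\bP_3(\tZ-\Xs)\|_\fro+6\zeta\smin .
\]
\end{lemma}

\begin{proof}
Let $\gamma=\|\bGam_k-\bM_{\star,k}\bM_{\star,k}^\top\|$. By Weyl's inequality, the discarded eigenvalues of $\bGam_k$ lie in $[-\gamma,\gamma]$. Hence $\|(\bI-\bP_k)\bM_{\star,k}\bM_{\star,k}^\top\|\le2\gamma$. Multiply on the right by $(\bM_{\star,k}^\dagger)^\top$, whose Frobenius norm is at most $\sqrt{r_k}/\smin$. This gives $\|(\bI-\bP_k)\bM_{\star,k}\|_\fro\le2\zeta\smin$. The two claims now follow from \eqref{eq:angle} and \eqref{eq:tele}.
\end{proof}

\section{Proof for One Step (Lemma~\ref{lem:step})}\label{app:step}

\paragraph{Step 1: a closed form.} The matrix $\bM_k=\bU_k\breve\bU_k^\top$ has rank $r_k$, so both of its factors have full column rank. Thus \eqref{eq:step} is well defined, and $\breve\bU_k(\breve\bU_k^\top\breve\bU_k)^{-1}=\bM_k^\dagger\bU_k$. Put
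\[
\bK_k=\cM_k(\tG)\bM_k^\dagger=\cM_k(\Pi_k\tG)\bM_k^\dagger .
\]
Then $\bU_k^+=(\bI-\eta\bK_k)\bU_k$ and $(\bU_1,\bU_2,\bU_3)\cdot\tS^+=\tX-\eta\Pi_0\tG$. Therefore
\begin{equation}\label{eq:closed}
\tX^+=(\cI-\eta\bK_1)(\cI-\eta\bK_2)(\cI-\eta\bK_3)\,(\tX-\eta\Pi_0\tG).
\end{equation}
By \eqref{eq:accurate}, $\|\Pi_k\tG\|_\fro\le\frac{31}{30}e$ for $k=0,\dots,3$. By \eqref{eq:weyl}, it follows that $\eta\|\bK_k\|\le\frac25\cdot\frac{31}{29}\cdot\frac1{30}<\frac1{70}$.

Expand \eqref{eq:closed} into sixteen terms, and use $\bK_k\tX=\Pi_k\tG$ from \eqref{eq:range}. Five of the terms are $\tX$ and $-\eta\Pi_k\tG$ for $k=0,\dots,3$. Each of the other eleven is some $\pm\eta\Pi_l\tG$ acted on by at least one $\eta\bK_k$. Hence
\begin{equation}\label{eq:linear}
\Big\|\tX^+-\tX+\eta\sum_{k=0}^3\Pi_k\tG\Big\|_\fro\le\frac{11}{70}\cdot\frac{31}{30}\,\eta e\le\frac5{30}\,\eta e .
\end{equation}

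\paragraph{Step 2: the sum of the projections.} By \eqref{eq:range}, $\Pi_k=\bP_k\Pi_k+\cR_k\Pi_k$ for $k=1,2,3$. By \eqref{eq:tele}, $\Pi_0=\cI-\sum_k\cR_k$. Adding these gives
\begin{equation}\label{eq:sum}
\sum_{k=0}^3\Pi_k=\cH-\sum_{k=1}^3\cR_k(\cI-\Pi_k),\qquad\text{where }\ \cH\coloneqq\cI+\sum_{k=1}^3\bP_k\Pi_k .
\end{equation}
The projections $\bP_k$ and $\Pi_k$ multiply the mode-$k$ matricization from opposite sides. They therefore commute, and $\bP_k\Pi_k$ is an orthogonal projection. So $\cH$ is self-adjoint with spectrum in $[1,4]$, and
\begin{equation}\label{eq:spec}
\|\cI-\eta\cH\|\le\max\{1-\eta,\,4\eta-1\}=1-\eta .
\end{equation}

The remaining terms of \eqref{eq:sum} are of second order on $\tE$. Both $(\bI-\bP_k)\bM_k$ and $\bM_k(\bI-\bM_k^\dagger\bM_k)$ vanish, and $\bP_{\star,k}\bM_{\star,k}=\bM_{\star,k}$. Thus
\begin{align*}
(\bI-\bP_k)\,\cM_k(\tE)\,(\bI-\bM_k^\dagger\bM_k)
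&=-(\bI-\bP_k)\bP_{\star,k}\,\bM_{\star,k}\,(\bI-\bM_k^\dagger\bM_k)\\
&=(\bI-\bP_k)\bP_{\star,k}\,\cM_k(\tE)\,(\bI-\bM_k^\dagger\bM_k).
\end{align*}
With \eqref{eq:angle}, this yields
\begin{equation}\label{eq:curv}
\|\cR_k(\cI-\Pi_k)\tE\|_\fro\le\|(\cI-\bP_k)(\cI-\Pi_k)\tE\|_\fro\le\frac{e^2}{\smin}\le\frac e{30}.
\end{equation}

\paragraph{Step 3: putting the bounds together.} By \eqref{eq:accurate}, replacing $\tG$ by $\tE$ in \eqref{eq:linear} costs at most $\frac4{30}\eta e$. Then \eqref{eq:sum}, \eqref{eq:spec} and \eqref{eq:curv} give
\[
\|\tX^+-\Xs\|_\fro\le\|(\cI-\eta\cH)\tE\|_\fro+\frac{3+4+5}{30}\,\eta e\le(1-0.6\eta)\,e .
\]
This proves the lemma. \qed

\section{Proof for Tensor Completion}

\subsection{Proof of Lemma~\ref{lem:trim}}

Write $b_k=B/\sqrt{n_k}=C_B\nu_k\smax$. The matrix $\bD_k$ brings every mode-$k$ slice to norm at most $b_k$, and the other two matrices only shrink entries. This proves the slice bound.

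For the error, let $x$ and $x_\star$ be the entries of $\tX$ and $\Xs$ at $(i_1,i_2,i_3)$. Let $d=d_1d_2d_3$, where $d_k=d_k(i_k)$. Since $2xx_\star\le dx^2+x_\star^2/d$, we have
\[
(x-x_\star)^2-(dx-x_\star)^2=(1-d)\big[(1+d)x^2-2xx_\star\big]\ge(1-d)\,x^2-\frac{1-d}{d}\,x_\star^2 .
\]
Define nonnegative vectors $\bu_k$ by $u_k(i)=1/d_k(i)-1$. It suffices to prove that
\begin{equation}\label{eq:sandwich}
\sum_{i_1,i_2,i_3}(1-d)\,x^2\ \ge\ \sum_{k=1}^3b_k^2\|\bu_k\|_1\ \ge\ \sum_{i_1,i_2,i_3}\frac{1-d}{d}\,x_\star^2 .
\end{equation}

\paragraph{The first inequality.} Two uses of the AM--GM inequality give
\[
1-d\ge\sum_k\frac{1-d_k^3}{3}=\sum_k(1-d_k)\frac{1+d_k+d_k^2}{3}\ge\sum_k(1-d_k)\,d_k .
\]
Multiply by $x^2$, and sum the $k$-th term one mode-$k$ slice at a time. A slice with $d_k(i)=1$ contributes zero. A slice with $d_k(i)<1$ has squared norm $b_k^2/d_k(i)^2$, so it contributes exactly $b_k^2u_k(i)$.

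\paragraph{The second inequality.} By \eqref{eq:inc}, the mode-$k$ slices of $\Xs$ have norm at most $b_k$. Hence
\[
b_ku_k(i)=\max\big\{0,\ \|\cM_k(\tX)(i,:)\|_2-b_k\big\}\le\|\cM_k(\tX-\Xs)(i,:)\|_2 .
\]
Summing squares gives $b_k\|\bu_k\|_2\le(C_B-1)\smax$, so $\nu_k\|\bu_k\|_2\le C_B-1$. Since $\bD_k^{-1}=\bI+\diag(\bu_k)$,
\begin{equation}\label{eq:inflate}
\|\bD_k^{-1/2}\bP_{\star,k}\|^2=\|\bP_{\star,k}\bD_k^{-1}\bP_{\star,k}\|\le1+\|\diag(\bu_k)\bP_{\star,k}\|_\fro\le1+\nu_k\|\bu_k\|_2\le C_B .
\end{equation}
From $1-d\le\sum_k(1-d_k)$ we get
\[
\frac{1-d}{d}\le\frac{u_1(i_1)}{d_2d_3}+\frac{u_2(i_2)}{d_1d_3}+\frac{u_3(i_3)}{d_1d_2}.
\]
Multiply the first term by $x_\star^2$, and sum over the slice $\bZ=\Xs(i_1,:,:)$. As a matrix, this slice satisfies $\bZ=\bP_{\star,2}\bZ\bP_{\star,3}$. By \eqref{eq:inflate} and \eqref{eq:inc}, the sum is
\[
u_1(i_1)\,\|\bD_2^{-1/2}\bZ\bD_3^{-1/2}\|_\fro^2\le u_1(i_1)\,C_B^2\|\bZ\|_\fro^2\le u_1(i_1)\,b_1^2 .
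\]
Now sum over $i_1$, and treat the other two terms in the same way. This proves \eqref{eq:sandwich}. \qed

\subsection{Concentration inequalities}

We use Bernstein's inequality in the following form, which includes the scalar case $q=1$.

\begin{fact}[{\cite[Theorem~1.4]{Tropp}}]\label{fact:bern}
Let $\bZ_j$ be finitely many independent, centered, symmetric $q\times q$ random matrices with $\|\bZ_j\|\le R$ and $\|\sum_j\EE\bZ_j^2\|\le v$. For $t>0$, with probability at least $1-2q\exp(-t)$, we have $\|\sum_j\bZ_j\|\le2\sqrt{vt}+2Rt$.
\end{fact}

Let $\Delta=p^{-1}\cP_\Omega-\cI$. Then $\Delta\tZ=\tXi\odot\tZ$, where the entries $\xi_{ijl}$ of $\tXi$ are independent and centered, with $|\xi_{ijl}|\le1/p$ and $\EE\xi_{ijl}^2\le1/p$. Put
\[
T=2np+30L,\qquad \theta=\frac{\nu\sqrt{TL}}{p},\qquad \omega=\sqrt r\,L^{3/2}\,\theta .
\]
Since $\nu^2=\mu^3r^3/N$, the sample size condition \eqref{eq:sample} gives
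\begin{equation}\label{eq:omega}
C_B^3\kappa^3\omega\lesssim C_B^3\kappa^3\sqrt{\frac{\mu^3r^4}{N}}\bigg(\frac{L^{5/2}}{p}+\sqrt{\frac{nL^4}{p}}\bigg)\lesssim\frac{\epsilon_0}{\sqrt C}.
\end{equation}
This is the only use of \eqref{eq:sample}. In particular, $\theta\le\omega\le1$ when $C$ is large.

\begin{lemma}\label{lem:conc}
If $\theta\le1$, then with high probability the following bounds hold.
\begin{enumerate}
\item[(a)] $\sqrt r\,\nu\|\tXi\|\lesssim\omega$.
\item[(b)] $\|\cQ_\star\Delta\cQ_\star\|\lesssim\theta$ for each operator $\cQ_\star=\bP_{\star,k}\bP_{\star,l}$ with $k\ne l$.
\item[(c)] $\|\bGam_k-\bM_{\star,k}\bM_{\star,k}^\top\|\lesssim(\theta+\mu r_k/n_k)\,\smax^2$ for the matrices $\bGam_k$ of the initialization.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fact~\ref{fact:bern} with $R=1$, $v=np$ and $t=10L$, a given fiber contains more than $T$ points of $\Omega$ with probability at most $2n^{-10}$. There are at most $3n^2$ fibers, so with high probability none does.

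\medskip\noindent\emph{Part (a).} Consider a nonempty box $I_1\times I_2\times I_3$ with $V$ points and longest side $s=\max_k|I_k|$. Let $\Sigma$ be the sum of $\tXi$ over the box. For each $s$ there are at most $n^{3s}$ such boxes. By Fact~\ref{fact:bern} with $t=10sL$ and a union bound, with high probability every box satisfies
\[
|\Sigma|\lesssim\sqrt{VsL/p}+sL/p .
\]
The box is also covered by $V/s$ fibers, and $s\le n\le T/p$. So $\Sigma=p^{-1}|\Omega\cap(I_1\times I_2\times I_3)|-V$ is a difference of two numbers in $[0,VT/(sp)]$. A minimum is at most a geometric mean, and therefore
\begin{equation}\label{eq:box}
|\Sigma|\lesssim\sqrt{\frac{VsL}{p}}+\min\Big\{\frac{sL}{p},\ \frac{VT}{sp}\Big\}\le\frac{2\sqrt{TL}}{p}\sqrt{|I_1||I_2||I_3|}.
\end{equation}

Next take a nonnegative vector of norm at most one, with sorted entries $x_1\ge\dots\ge x_{n_k}\ge x_{n_k+1}\coloneqq0$. It equals $\sum_s(x_s-x_{s+1})\bm1_{J_s}$, where $J_s$ indexes its $s$ largest entries. Moreover,
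\[
\sum_s(x_s-x_{s+1})\sqrt s=\sum_sx_s\big(\sqrt s-\sqrt{s-1}\big)\le\sum_s\frac{x_s}{\sqrt s}\le\sqrt{1+L}.
\]
By splitting signs, we can thus write every unit vector as $\sum_Ic_I\bm1_I$ with $\sum_I|c_I|\sqrt{|I|}\le2\sqrt{1+L}$. Expand the three test vectors in the definition of $\|\tXi\|$ in this way, and apply \eqref{eq:box}. This gives $\|\tXi\|\lesssim L^{3/2}\sqrt{TL}/p$, which is (a).

\medskip\noindent\emph{Part (b).} By symmetry, take $\cQ_\star=\bP_{\star,2}\bP_{\star,3}$. The operator $\cQ_\star\Delta\cQ_\star$ acts separately on each mode-1 slice. On slice $i$ its matrix is
\[
\sum_{j,l}\xi_{ijl}\,\bz_{jl}\bz_{jl}^\top,\qquad\text{where }\ \bz_{jl}=\bP_{\star,3}(:,l)\otimes\bP_{\star,2}(:,j).
\]
Here $\|\bz_{jl}\|_2\le\nu_2\nu_3$, and $\sum_{j,l}\bz_{jl}\bz_{jl}^\top$ is a projection. So Fact~\ref{fact:bern} applies with $q\le n^2$ and $R=v=\nu_2^2\nu_3^2/p$. This value is at most $\theta^2/L$, because $\nu_1^2T/p\ge\nu_1^2n\ge1$. Take $t=10L$ and a union bound over $i$.

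\medskip\noindent\emph{Part (c).} Take $k=1$, and scale so that $\smax=1$. Let $\bx_c$ and $\by_c$ be the columns of $\bM_{\star,1}$ and of $p^{-1}\cM_1(\tY)$. Then $\bGam_1$ is the sum of the independent matrices $\bO_c=\Poff(\by_c\by_c^\top)$. Its mean is $\Poff(\bM_{\star,1}\bM_{\star,1}^\top)$, which by \eqref{eq:inc} is within $\mu r_1/n_1$ of $\bM_{\star,1}\bM_{\star,1}^\top$ in norm.

For the variance, note that $\bO_c^2(i,j)=y_c(i)y_c(j)\sum_{l\ne i,j}y_c(l)^2$. By independence, \eqref{eq:inc} and Cauchy--Schwarz,
\begin{align*}
\sum_c\EE\,\bO_c^2(i,i)&\le\frac1{p^2}\sum_cx_c(i)^2\|\bx_c\|_2^2\le\frac{\nu^2}{p^2},\\
\Big|\sum_c\EE\,\bO_c^2(i,j)\Big|&\le\frac1p\sum_c|x_c(i)x_c(j)|\,\|\bx_c\|_2^2\le\frac{\nu^2}{p}\qquad(i\ne j).
\end{align*}
The norm of a symmetric matrix is at most its largest absolute row sum. Hence $\|\sum_c\EE\,\bO_c^2\|\le\nu^2(1+np)/p^2\le\theta^2/L$.

Let $\widetilde\bO_c=\bO_c$ if fiber $c$ contains at most $T$ points of $\Omega$, and let $\widetilde\bO_c=\bm0$ otherwise. With high probability $\widetilde\bO_c=\bO_c$ for all $c$. Since $\|\bO_c\|\le\|\by_c\|_2^2$ and $|y_c(i)|\le\nu/p$, we have
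\[
\|\widetilde\bO_c\|\le\frac{T\nu^2}{p^2}=\frac{\theta^2}{L}
\qquad\text{and}\qquad
\sum_c\EE\|\bO_c-\widetilde\bO_c\|\le n^2\cdot2n^{-10}\cdot\frac{n\nu^2}{p^2}\le\theta^2 .
\]
Also $\EE(\widetilde\bO_c-\EE\widetilde\bO_c)^2\preceq\EE\,\widetilde\bO_c^2\preceq\EE\,\bO_c^2$. Apply Fact~\ref{fact:bern} to the matrices $\widetilde\bO_c-\EE\widetilde\bO_c$, with $R=2\theta^2/L$, $v=\theta^2/L$ and $t=10L$. This gives $\|\bGam_1-\EE\bGam_1\|\lesssim\theta+\theta^2\lesssim\theta$.
\end{proof}

The rest of this appendix is deterministic, on the event of Lemma~\ref{lem:conc}. The next lemma moves the estimate (b) from the true subspaces to nearby ones.

\begin{lemma}\label{lem:mix}
For $k=2,3$, let $\bP_k$ be an orthogonal projection of rank $r_k$ with $\|\bP_k-\bP_{\star,k}\|_\fro\le h$. Put $\cQ=\bP_2\bP_3$ and $\cQ_\star=\bP_{\star,2}\bP_{\star,3}$. If $\|\cM_1(\tZ)\|_{2,\infty}\le\beta\nu_1$, then
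\begin{equation}\label{eq:mix1}
\|\cQ\Delta\cQ_\star\tZ\|_\fro\lesssim\theta\|\tZ\|_\fro+\omega\beta h .
\end{equation}
If moreover $\|\bP_k\|_{2,\infty}\le\lambda\nu_k$ for $k=2,3$, then
\begin{equation}\label{eq:mix2}
\|\cQ\Delta(\cQ-\cQ_\star)\tZ\|_\fro\lesssim\lambda^2\omega\beta h .
\end{equation}
\end{lemma}

\begin{proof}
For matrices $\bA,\bA'$ with the same number of rows, define $[\bA,\bA']\ge0$ by
\[
[\bA,\bA']^2=\sum_{a,a'}\|\bA(:,a)\odot\bA'(:,a')\|_2^2=\sum_i\|\bA(i,:)\|_2^2\,\|\bA'(i,:)\|_2^2 .
\]
This bracket is symmetric, and it is at most $\|\bA\|_\fro\|\bA'\|_{2,\infty}$. We claim that for symmetric $n_k\times n_k$ matrices $\bA_k,\bA_k'$,
\begin{equation}\label{eq:hadamard}
\|\bA_2'\bA_3'\,\Delta\,\bA_2\bA_3\tZ\|_\fro\le\|\tXi\|\;\|\cM_1(\tZ)\|_{2,\infty}\;[\bA_2,\bA_2']\;[\bA_3,\bA_3'] .
\end{equation}
To see this, expand $\bA_2\bA_3\tZ=\sum_{a,b}\tZ(:,a,b)\circ\bA_2(:,a)\circ\bA_3(:,b)$. Expand $\bA_2'\bA_3'\tZ'$ in the same way, for a test tensor with $\|\tZ'\|_\fro=1$. The entrywise product of two outer products is again an outer product, so
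\begin{align*}
&\big|\big\langle\tXi,\ (\bA_2\bA_3\tZ)\odot(\bA_2'\bA_3'\tZ')\big\rangle\big|\\
&\quad\le\|\tXi\|\sum_{a,b,a',b'}\|\tZ(:,a,b)\odot\tZ'(:,a',b')\|_2\ \|\bA_2(:,a)\odot\bA_2'(:,a')\|_2\ \|\bA_3(:,b)\odot\bA_3'(:,b')\|_2\\
&\quad\le\|\tXi\|\;[\cM_1(\tZ),\cM_1(\tZ')]\;[\bA_2,\bA_2']\;[\bA_3,\bA_3'],
\end{align*}
by Cauchy--Schwarz. This proves \eqref{eq:hadamard}.

Now write $\cQ-\cQ_\star=(\bP_2-\bP_{\star,2})\bP_3+\bP_{\star,2}(\bP_3-\bP_{\star,3})$. In each summand, the Frobenius norms of the two matrices have product at most $\sqrt r\,h$. Apply \eqref{eq:hadamard}, using the Frobenius norm for these matrices and the $\ell_{2,\infty}$ norm for the matrices on the other side of $\Delta$. We obtain
\[
\|(\cQ-\cQ_\star)\Delta\cQ_\star\tZ\|_\fro\le2\sqrt r\,\nu\|\tXi\|\beta h,
\qquad
\|\cQ\Delta(\cQ-\cQ_\star)\tZ\|_\fro\le2\lambda^2\sqrt r\,\nu\|\tXi\|\beta h .
\]
Parts (a) and (b) of Lemma~\ref{lem:conc} finish the proof.
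\end{proof}

\subsection{Proof of spectral initialization (Lemma~\ref{lem:initTC})}

Let $\bP_k$ project onto the top $r_k$ eigenvectors of $\bGam_k$. Then $\tX_{\mathsf{sp}}=\bP_1\bP_2\bP_3(p^{-1}\tY)$, and $p^{-1}\tY-\Xs=\Delta\cQ_\star\Xs$. By Lemma~\ref{lem:conc}(c), \eqref{eq:omega} and the assumption on $n_k$, the number $\zeta$ of Lemma~\ref{lem:spectral} satisfies
\[
\zeta\lesssim\kappa^2\omega+\max_k\frac{\mu r_k^{3/2}\kappa^2}{n_k}\lesssim\frac{\epsilon_0}{\sqrt C}.
\]
Apply Lemma~\ref{lem:spectral}, and then \eqref{eq:mix1} with $\tZ=\Xs$, $\beta=\smax$ and $h=3\zeta$. This gives
\[
\|\tX_{\mathsf{sp}}-\Xs\|_\fro\le\|\cQ\Delta\cQ_\star\Xs\|_\fro+6\zeta\smin
\lesssim(\sqrt r\,\theta+\omega\zeta)\smax+\zeta\smin\lesssim\frac{\epsilon_0}{\sqrt C}\,\smin .
\]
The lemma follows when $C$ is large enough. \qed

\subsection{Proof of gradient accuracy (Lemma~\ref{lem:gradTC})}

Now let $\bP_k=\bM_k\bM_k^\dagger$ and $\cQ=\bP_2\bP_3$. We have $\tG-\tE=\Delta\tE$. Also $\Pi_0=\Pi_0\cQ$, and $\Pi_1=\Pi_1\cQ$ by \eqref{eq:range}. By symmetry among the modes, it suffices to show that $\|\cQ\Delta\tE\|_\fro\le e/30$. Since $\cQ\tX=\tX$ and $\cQ_\star\Xs=\Xs$, we have $\tE=\cQ_\star\tE+(\cQ-\cQ_\star)\tX$. Hence
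\begin{equation}\label{eq:three}
\cQ\Delta\tE=\cQ\Delta\cQ_\star\tE+\cQ\Delta(\cQ-\cQ_\star)\tX .
\end{equation}
We apply Lemma~\ref{lem:mix} to $\tZ=\tE$ and to $\tZ=\tX$. By \eqref{eq:angle}, we may take $h=\sqrt2\,e/\smin$. By \eqref{eq:slices} and \eqref{eq:inc}, we may take $\beta=2C_B\smax$ for both tensors. By \eqref{eq:slices} and \eqref{eq:weyl}, we have $\|\bP_k\|_{2,\infty}\le\|\bM_k\|_{2,\infty}\|\bM_k^\dagger\|\le2C_B\kappa\nu_k$, so we may take $\lambda=2C_B\kappa$. Then \eqref{eq:three} and \eqref{eq:omega} give
\[
\|\cQ\Delta\tE\|_\fro\lesssim\big(\theta+C_B\kappa\,\omega+C_B^3\kappa^3\omega\big)\,e\lesssim\frac{e}{\sqrt C}.
\]
The left side is thus at most $e/30$ when $C$ is large enough. \qed

\section{Proof for Tensor Regression}

Suppose that $\|\tZ\|_\fro=\|\tZ'\|_\fro$, and that both $\tZ\pm\tZ'$ have multilinear rank at most $2\br$. Then polarization gives
\begin{equation}\label{eq:polar}
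|\langle(\cA^*\cA-\cI)\tZ,\tZ'\rangle|\le\frac{\delta_{2\br}}4\big(\|\tZ+\tZ'\|_\fro^2+\|\tZ-\tZ'\|_\fro^2\big)=\delta_{2\br}\|\tZ\|_\fro\|\tZ'\|_\fro .
\end{equation}

\subsection{Proof of gradient accuracy (Lemma~\ref{lem:gradTR})}

Let $\tZ'$ lie in the range of $\Pi_k$, with $\|\tZ'\|_\fro=e$. The tensors $\tX\pm\tZ'$ arise from $\tX$ by changing only the core (if $k=0$) or only one factor (by \eqref{eq:range}). So they have multilinear rank at most $\br$, and $\tE\pm\tZ'$ have multilinear rank at most $2\br$. Apply \eqref{eq:polar} with $\tZ=\tE$, and maximize over $\tZ'$. This gives $\|\Pi_k(\tG-\tE)\|_\fro\le\delta_{2\br}\,e$. \qed

\subsection{Proof of spectral initialization (Lemma~\ref{lem:initTR})}

We quote two standard facts about Gaussian matrices.

\begin{fact}[{\cite[Theorem~2]{RSS}}]\label{fact:trip}
There is a universal constant $C'$ such that, for $0<\delta<1$ and $m\ge C'\delta^{-2}(nr+r^3)$, we have $\delta_{2\br}\le\delta$ with probability at least $1-n^{-7}$.
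\end{fact}

\begin{fact}[{\cite[Theorem~4.6.1 and its proof]{Ver}}]\label{fact:wishart}
Let $\bW\in\RR^{a\times q}$ have independent standard normal entries. For $t>0$, with probability at least $1-2\exp(-t)$, we have $\|\bW\bW^\top-q\bI\|\lesssim\sqrt{q(a+t)}+a+t$.
\end{fact}

We always take $t=10L$ in Fact~\ref{fact:wishart}. Let $\bP_k$ project onto the top $r_k$ left singular vectors of $\cM_k(\cA^*(\by))$, so that $\tX_0=\bP_1\bP_2\bP_3\,\cA^*(\by)$.

\paragraph{Bounding the core error.} By Fact~\ref{fact:trip}, with high probability $\delta_{2\br}\le\epsilon_0/(60\sqrt r\,\kappa)\le1/30$. Apply \eqref{eq:polar} with $\tZ=\Xs$ and with $\tZ'$ in the range of $\bP_1\bP_2\bP_3$. This gives
\begin{equation}\label{eq:core}
\|\bP_1\bP_2\bP_3(\cA^*(\by)-\Xs)\|_\fro\le\delta_{2\br}\|\Xs\|_\fro\le\epsilon_0\smin/60 .
\end{equation}

\paragraph{Bounding the subspace error.} Write $\tA_i=y_i\Xs/\|\Xs\|_\fro^2+\tA_i^\perp$. The components $\tA_i^\perp$ are orthogonal to $\Xs$ and independent of $\by$. Let $g$ be a further independent standard normal variable, and put
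\[
\rho=\frac{\|\by\|_2}{\|\Xs\|_\fro},\qquad
\alpha=\rho^2-\frac{\rho g}{\sqrt m},\qquad
\tW=\frac{\sqrt m}{\|\by\|_2}\sum_iy_i\tA_i^\perp+\frac{g\,\Xs}{\|\Xs\|_\fro}.
\]
Conditionally on $\by$, the tensor $\tW$ has independent standard normal entries, so the same holds unconditionally. By construction, $\cA^*(\by)=\alpha\Xs+m^{-1/2}\|\by\|_2\tW$.

Since $m\rho^2$ is chi-squared with $m\ge CL$ degrees of freedom, Fact~\ref{fact:wishart} with $a=1$ shows that $|\rho^2-1|\lesssim\sqrt{L/m}$ with high probability. Likewise $g^2\lesssim L$. Hence $\rho\le2$ and $\alpha\ge1/2$ for large $C$, and
\[
\alpha^{-1}\cA^*(\by)=\Xs+\tau\tW\qquad\text{with }\ 0\le\tau\le4\sqrt{r/m}\,\smax .
\]
Let $\bW_k=\cM_k(\tW)$, which has $q_k=N/n_k\le n^2$ columns. Then $\bP_k$ projects onto the top $r_k$ eigenvectors of
\[
\bGam_k\coloneqq(\bM_{\star,k}+\tau\bW_k)(\bM_{\star,k}+\tau\bW_k)^\top-\tau^2q_k\bI .
\]
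Let $\bV_k$ consist of the $r_k$ right singular vectors of $\bM_{\star,k}$. Apply Fact~\ref{fact:wishart} to $\bW_k$ and to the $n_k\times r_k$ Gaussian matrix $\bW_k\bV_k$. With high probability,
\begin{align*}
\|\bGam_k-\bM_{\star,k}\bM_{\star,k}^\top\|
&\le2\tau\smax\|\bW_k\bV_k\|+\tau^2\|\bW_k\bW_k^\top-q_k\bI\|\\
&\lesssim\tau\smax\sqrt n+\tau^2\big(\sqrt N+nL\big).
\end{align*}

\paragraph{Completing the proof.} By the assumption on $m$, the number $\zeta$ of Lemma~\ref{lem:spectral} satisfies
\[
\zeta\lesssim\kappa^2\bigg(\sqrt{\frac{nr^2}{m}}+\frac{r^{3/2}(\sqrt N+nL)}{m}\bigg)\lesssim\frac{\epsilon_0}{\sqrt C}.
\]
For $C$ large enough, $6\zeta\le\epsilon_0/60$. Lemma~\ref{lem:spectral} with $\tZ=\cA^*(\by)$, together with \eqref{eq:core}, then gives $\|\tX_0-\Xs\|_\fro\le\epsilon_0\smin/30$. \qed

\end{document}
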